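# Certificates from a Fixed Start: The Quenched Kipnis–Varadhan Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for a vote evaluated along a reversible Markov stream treat $n$ observations as $n/\tau_{\rm int}$ independent ones, where $\tau_{\rm int}$ is the integrated autocorrelation time of the monitored statistic. In 1986 Kipnis and Varadhan proved the underlying central limit theorem for ergodic reversible chains started in equilibrium, assuming only $\tau_{\rm int}<\infty$. They asked whether it also holds from almost every fixed starting point. We prove that it does, in functional form and with convergence of the variance. No spectral gap, mixing condition or extra moment is needed.

The result follows from a new non-asymptotic inequality: up to any stopping time, the expected squared maximum of the partial sums is at most the expected sum of a single integrable function along the path. As consequences, the batch-means Student-$t$ certificate is asymptotically exact from almost every start whenever the batch length diverges, and random walk among stationary ergodic conductances satisfies a quenched invariance principle in every dimension under the sharp moment exponents $\mathbf E\omega<\infty$, $\mathbf E\omega^{-1}<\infty$.

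## 1 Introduction

The risk of a voting classifier is bounded by the probability that its margin is small (Schapire et al. 1998). On a dependent stream, certifying this probability means putting an error bar on a time average. Habib and Shihab (2026) treat this problem for reversible chains. They identify $n/\tau_{\rm int}$ as the effective sample size and analyse a batch-means interval that attains it without being told the dependence scale. Their theorem assumes a finite state space, a stationary start, and batches that are long compared with the relaxation time.

The width of the interval involves only $\tau_{\rm int}$, so one would like $\tau_{\rm int}<\infty$ to be the only quantitative hypothesis. Kipnis and Varadhan (1986) achieved this for the central limit theorem, but their statement averages over the initial state. An actual run starts from one state, and a theorem valid from almost every such state is called *quenched*. For Harris ergodic chains, coupling removes the distinction. In general it does not: the law of the chain may stay singular to the stationary law forever, so that every $\beta$-mixing coefficient equals one. This is typical for a walker exploring a fixed infinite random network. Kipnis and Varadhan raised the quenched question, and to my knowledge it has remained open (see Cuny and Peligrad 2012; Peligrad 2015).

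This paper answers it affirmatively. Theorem 1 shows that finite asymptotic variance is equivalent to a Doob-type inequality valid from almost every start and at every stopping time. Theorem 3 deduces the quenched invariance principle. Corollary 4 gives the batch-means certificate, and Corollary 5 settles the quenched invariance principle for the random conductance model under first moments. Complete proofs are in the supplement.

## 2 Setting and Related Work

Let $(Z_t)_{t\ge0}$ be a Markov chain on a standard Borel space, with kernel $P$ and invariant probability $\pi$. We assume throughout that it is:

- **reversible:** the measure $\mu(dx,dy)=\pi(dx)P(x,dy)$ is symmetric;
- **ergodic:** the only $v\in L^2(\pi)$ with $Pv=v$ are constants.

Write $\mathbb P_z$ for the law started at $z$ and $\mathbb P_\pi$ for the stationary law. "Almost every $z$" refers to $\pi$. Put $\pi h=\int h\,d\pi$ and
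$$S_kh=\sum_{t=0}^{k-1}h(Z_t),\qquad A_nh=\frac1n\sum_{t=0}^{n-1}P^th .$$

**Definition 1 (Asymptotic variance).** Let $f\in L^2(\pi)$ be centered, with spectral measure $\nu_f$ for $P$. Its asymptotic variance is
$$\sigma^2(f)=\int_{-1}^1\frac{1+s}{1-s}\,d\nu_f(s)=\lim_{n\to\infty}\frac{\mathbb E_\pi(S_nf)^2}{n}\in[0,\infty].$$
For $g\in L^2(\pi)$ with variance $\sigma_g^2>0$, set $\tau_{\rm int}(g)=\sigma^2(g-\pi g)/\sigma_g^2$.

In the voting application, the state determines a labelled example $(x,y)$. For a vote $F$ and a threshold $\theta>0$, the statistic is $g=\mathbf 1\{yF(x)\le\theta\}$, and the stationary risk satisfies $\operatorname{err}(F)\le\pi g$.

Finite asymptotic variance means $\int(1-s)^{-1}d\nu_f<\infty$. Earlier quenched theorems ask for more. Derriennic and Lin (2001) require $\int(1-s)^{-1-\varepsilon}d\nu_f<\infty$. Cuny and Peligrad (2012) reduce the extra factor to a squared iterated logarithm. Cuny and Merlevède (2014) prove the quenched invariance principle under the Maxwell–Woodroofe condition, which needs no reversibility but is stronger than $\sigma^2(f)<\infty$. Without reversibility, a conditional central limit theorem need not be quenched (Volný and Woodroofe 2010).

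For random conductances, De Masi et al. (1989) proved the averaged invariance principle under a first moment. For general ergodic environments with $\mathbf E\omega^p+\mathbf E\omega^{-q}<\infty$, the quenched version is known for $p=q=1$ when $d\le2$ (Biskup 2011). For $d\ge3$ it was proved when $1/p+1/q<2/d$ (Andres, Deuschel, and Slowik 2015), and then when $1/p+1/q<2/(d-1)$ (Bella and Schäffner 2020). Those proofs make the corrector uniformly small on large boxes, a property that can fail under weaker moments (Biskup et al. 2021). The quenched principle itself can fail when $p=q<1$ (Barlow, Burdzy, and Timár 2016).

The proof below uses several classical tools: the resolvent approximation of Kipnis and Varadhan, Stampacchia truncation, a Caccioppoli-type energy estimate, and the good-$\lambda$ method of Burkholder and Gundy (1970). Weighting a resolvent amounts to a time change, a device that Ba and Mathieu (2015) used for diffusions in periodic potentials.

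## 3 A Maximal Inequality from a Fixed Start

Doob's inequality bounds the maximum of a martingale by its accumulated conditional variance. The first theorem provides an integrable substitute for that conditional variance.

**Theorem 1 (Domination by an integrable function).** *There is a universal constant $C$ with the following property. If $f\in L^2(\pi)$ is centered and $\sigma^2(f)<\infty$, then there is $\rho\ge0$ with*
$$\pi\rho\le C\big(\sigma^2(f)+\pi f^2\big)$$
*such that, for almost every $z$ and every stopping time $T$,*
$$\mathbb E_z\sup_{k\le T}(S_kf)^2\le\mathbb E_z\sum_{t<T}\rho(Z_t).\tag{1}$$

Integrating (1) against $\pi$ with $T=1$ and with $T=n\to\infty$ gives $\pi\rho\ge\max\{\pi f^2,\sigma^2(f)\}$. The hypothesis is therefore necessary, and the size of $\rho$ is optimal up to the constant.

The proof solves one regularized Poisson equation for each dyadic height that the partial sums might reach. The regularization is weighted by the local energy of a flow whose divergence is $f$. Because of this weight, the error terms that cannot be bounded directly are again divergences of square-integrable flows. Their total energy, summed over all heights, is at most half the original energy. Iterating removes them and produces $\rho$ (Section S2).

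**Corollary 2 (One set of good starts for all sample sizes).** *Let $g$ be the margin statistic of a fixed vote, with $\tau_{\rm int}(g)<\infty$, and let $0<\eta<1$. There is a set of starts of $\pi$-measure at least $1-\eta$ on which, for every $n$ and every $0<\alpha<1$,*
$$\mathbb P_z\left(\operatorname{err}(F)\le\frac{S_ng}{n}+\sqrt{\frac{C\sigma_g^2\,(1+\tau_{\rm int}(g))}{\eta\,\alpha\,n}}\right)\ge1-\alpha .$$

To see this, apply Theorem 1 to $f=g-\pi g$. Hopf's maximal inequality gives $\sup_nA_n\rho\le\pi\rho/\eta$ outside a set of measure $\eta$. Now use (1) with $T=n$ and Chebyshev's inequality.

## 4 The Quenched Theorem and Its Consequences

It is convenient to allow increments that carry extra randomness. Call $\zeta_t\in\mathbb R^d$, $t\ge1$, *marks* if the conditional law of $(Z_t,\zeta_t)$ given the past is a fixed kernel evaluated at $Z_{t-1}$. The basic example is $\zeta_t=f(Z_{t-1})$.

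**Theorem 3 (Quenched Kipnis–Varadhan theorem).** *Suppose that $\mathbb E_\pi|\zeta_1|^2<\infty$ and that each coordinate of $f(z)=\mathbb E_z\zeta_1$ is centered with finite asymptotic variance. Put $X_k=\sum_{t=1}^k\zeta_t$. There is a martingale $M$ with stationary square-integrable increments under $\mathbb P_\pi$ such that, for almost every $z$,*
$$\frac1n\,\mathbb E_z\max_{k\le n}|X_k-M_k|^2\longrightarrow0,\tag{2}$$
*and under $\mathbb P_z$ the process $(X_{\lfloor ns\rfloor}/\sqrt n)_{s\ge0}$ converges in law to Brownian motion with covariance $\Sigma=\mathbb E_\pi M_1M_1^{\top}$. Moreover:*

1. *For scalar $\zeta_t=f(Z_{t-1})$, we have $\Sigma=\sigma^2(f)$, and $\mathbb E_z(S_nf)^2/n\to\sigma^2(f)$ for almost every $z$.*
2. *The hypothesis on $f$ holds automatically if $(Z_0,\zeta_1,Z_1)$ and $(Z_1,-\zeta_1,Z_0)$ have the same law under $\mathbb P_\pi$.*

The proof approximates $f$ by $(P-I)v$ with $v$ bounded and controls the difference by Theorem 1. Section S3 gives the argument and the continuous-time version.

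The vector form also covers learned votes. For a finite base class of $\pm1$-valued rules, all votes and thresholds together produce finitely many margin statistics $g$. If each has finite asymptotic variance, then $\sqrt n\max_g|S_ng/n-\pi g|$ converges in law to the maximum modulus of a Gaussian vector, from almost every start.

### 4.1 Certificates with unknown dependence

Split $n=BL$ observations into $B\ge2$ consecutive batches of length $L$. Let $\bar g_j$ be the batch means and $\bar g$ their average, and put
$$\widehat\sigma^2=\frac{L}{B-1}\sum_{j=1}^B(\bar g_j-\bar g)^2 .$$
Let $t_{B-1,\alpha/2}$ denote the upper $\alpha/2$ quantile of Student's distribution with $B-1$ degrees of freedom.

**Corollary 4 (Batch means from a fixed start).** *Let $g\in L^2(\pi)$ satisfy $0<\tau_{\rm int}(g)<\infty$. For almost every $z$, along every sequence of pairs $(B,L)$ with $L\to\infty$,*
$$\mathbb P_z\Big(|\bar g-\pi g|\le t_{B-1,\alpha/2}\,\widehat\sigma/\sqrt n\Big)\longrightarrow1-\alpha .$$
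*If also $B\to\infty$, then $\widehat\sigma^2\to\sigma_g^2\tau_{\rm int}(g)$ in $\mathbb P_z$-probability.*

These are the asymptotic conclusions of Theorem 6 of Habib and Shihab (2026), without a finite state space, a stationary start or a spectral gap. No relation between $B$ and $L$ is required. For fixed $B$, the passage from an invariance principle to a $t$-interval is classical (Glynn and Iglehart 1990). For growing $B$, the proof in Section S4 applies (1) to every batch.

### 4.2 Walks on random networks

Let $\omega_{xy}=\omega_{yx}\ge0$, for distinct $x,y\in\mathbb Z^d$, be random conductances. Assume that their law $\mathbf P$ is stationary and ergodic under translations, and that nearest-neighbour conductances are positive. The walk $X$ starts at $0$ and jumps from $x$ to $y$ with probability $\omega_{xy}/\omega(x)$, where $\omega(x)=\sum_y\omega_{xy}$.

**Corollary 5 (Random conductances under first moments).** *Suppose $\mathbf E\sum_x\omega_{0x}|x|^2<\infty$. Then for $\mathbf P$-almost every $\omega$, the process $X_{\lfloor ns\rfloor}/\sqrt n$ converges in law to Brownian motion with a deterministic covariance. This covariance is nondegenerate if $\mathbf E\,\omega_{0e}^{-1}<\infty$ for each coordinate vector $e$. The same conclusions hold for the constant-speed and variable-speed walks.*

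For nearest-neighbour models this is the case $p=q=1$ in every dimension. The example of Barlow, Burdzy, and Timár (2016) shows that the common exponent cannot be lowered. The proof is in Section S5.

## 5 Discussion and Conclusion

**Limitations and scope.** The exceptional null set cannot be removed, since an absorbing state of measure zero can be added to any chain. Corollary 4 is asymptotic for each chain, and it claims neither a rate nor uniformity over chains. Corollary 2 holds at every sample size, but it needs a bound on $\tau_{\rm int}$, and its constant is far too large for numerical use. The proof relies on reversibility throughout.

**Summary.** For a reversible chain, finite asymptotic variance is equivalent to the maximal inequality (1). That inequality carries the Kipnis–Varadhan theorem from the stationary law to almost every individual start. The effective sample size $n/\tau_{\rm int}$ therefore describes a single run, and it can be estimated from that run, even when the chain never mixes in total variation.

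---

# Supplement

## S1 Positioning against prior work

| Result | Start | Hypothesis |
|---|---|---|
| Habib–Shihab | stationary | finite state space, long batches |
| Kipnis–Varadhan | averaged over $\pi$ | $\int(1-s)^{-1}d\nu_f<\infty$ |
| Derriennic–Lin | almost every | $\int(1-s)^{-1-\varepsilon}d\nu_f<\infty$ |
| Cuny–Peligrad | almost every | extra factor $(\log\log\frac1{1-s})^2$ near $s=1$ |
| Theorem 3 | almost every | $\int(1-s)^{-1}d\nu_f<\infty$ |

Besides the spectral theorem and elementary martingale inequalities, the proofs use the following standard facts.

**Imported Lemma.**

(a) (Hopf and Birkhoff; see Krengel 1985.) *Let $h\in L^1(\pi)$. Then $\pi(\sup_nA_n|h|>\gamma)\le\pi|h|/\gamma$ for every $\gamma>0$. For almost every $z$, we have $A_nh(z)\to\pi h$, and $S_nh/n\to\pi h$ holds $\mathbb P_z$-almost surely.*

(b) (Martingale invariance principle; Helland 1982.) *Let $\xi_t\in\mathbb R^d$ be square-integrable martingale differences. Suppose that, in probability and for every $\varepsilon>0$,*
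$$\frac1n\sum_{t\le n}\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\to\Sigma,\qquad \frac1n\sum_{t\le n}\mathbb E\big[|\xi_t|^2\mathbf 1\{|\xi_t|>\varepsilon\sqrt n\}\mid\mathcal F_{t-1}\big]\to0,$$
*with $\Sigma$ deterministic. Then $n^{-1/2}\sum_{t\le ns}\xi_t$ converges in law, in Skorokhod space, to Brownian motion with covariance $\Sigma$.*

From almost every start, the chain almost surely avoids a given $\pi$-null set, and its transitions avoid a given $\mu$-null set. Each proof involves only countably many such sets, so identities that hold almost everywhere may be evaluated along the path.

## S2 Proof of Theorem 1

### S2.1 Flows

A *flow* is a function $H\in L^2(\mu)$ with $H(x,y)=-H(y,x)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. For a function $v$ of one variable and a function $K$ of two, put
$$\nabla v(x,y)=v(y)-v(x),\qquad [K](x)=\int K(x,y)\,P(x,dy).$$
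Then $[\nabla v]=(P-I)v$. By symmetry of $\mu$, every flow $H$ and every $v\in L^2(\pi)$ satisfy
$$\langle H,\nabla v\rangle=-2\,\pi(v[H]),\qquad \|\nabla v\|^2=2\,\pi\big(v(I-P)v\big).\tag{S1}$$

For centered $f$, the spectral theorem gives
$$\sup_{v:\,\nabla v\ne0}\frac{4\,\pi(fv)^2}{\|\nabla v\|^2}=\int\frac{2}{1-s}\,d\nu_f(s)=\sigma^2(f)+\pi f^2.\tag{S2}$$
Let $\mathcal G$ be the closure of $\{\nabla v:v\in L^2(\pi)\}$ in $L^2(\mu)$. Gradients of bounded functions are dense in $\mathcal G$. If $\sigma^2(f)<\infty$, then $\nabla v\mapsto-2\pi(fv)$ is a bounded linear functional. The Riesz theorem and (S1) give a flow $H$ with
$$H\in\mathcal G,\qquad f=[H],\qquad \|H\|^2=\sigma^2(f)+\pi f^2.\tag{S3}$$

It therefore suffices to prove that, **for every flow $H$, inequality (1) holds for $f=[H]$ with some $\rho\ge0$ satisfying $\pi\rho\le C\|H\|^2$.**

### S2.2 A decomposition at each height

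Fix $\delta=1/400$. For each height $r\in\{2^j:j\in\mathbb Z\}$, put
$$a=\delta r,\qquad \ell=\delta^2r .$$

**Lemma S1.** *Let $H$ be a flow with $\|H\|=1$, and let $W=1+[H^2]$. There are numbers $e_r\ge0$ with $\sum_re_r\le1$ and, for each $r$, functions $w,b$ and flows $U,V$ such that $|w|\le a$ and*
$$[H]=(P-I)w+[U]-b,\tag{S4}$$
$$[(\nabla w)^2]\le W-2a[V]+2(P-I)(w^2),\tag{S5}$$
$$\|U\|^2\le2\delta^2e_r,\qquad\|V\|^2\le25\delta^2e_r,\qquad\pi(\ell^2b^2/W)=e_r.\tag{S6}$$

*Proof.* *Step 1: a weighted resolvent.* Since $W\ge1$ and $\pi W=2$, the space $L^2(W\pi)$ is contained in $L^2(\pi)$ and contains all bounded functions. On this space the quadratic functional
$$J_r(v)=\tfrac12\|H-\nabla v\|^2+\ell^{-2}\pi(Wv^2)$$
is continuous, strictly convex and coercive. Let $u$ be its minimizer, and define
$$e_r=\ell^{-2}\pi(Wu^2),\qquad b=\ell^{-2}Wu,\qquad G=H-\nabla u.$$
The last identity of (S6) holds by definition, and $b\in L^1(\pi)$ by Cauchy–Schwarz.

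Doubling $r$ doubles $\ell$, so
$$\min J_{2r}\le J_{2r}(u)=\min J_r-\tfrac34e_r.$$
Also $0\le\min J_r\le J_r(0)=\frac12$. Telescoping gives $\sum_re_r\le\frac23$.

The Euler–Lagrange equation is
$$\langle G,\nabla v\rangle=2\,\pi(bv)\qquad\text{for all }v\in L^2(W\pi).\tag{S7}$$
Comparing with (S1) for bounded $v$ gives $[G]=-b$.

*Step 2: truncation.* Put
$$w=\max\{-a,\min\{u,a\}\},\qquad\psi=u-w,\qquad U=\nabla\psi .$$
Then $H=\nabla w+U+G$, which gives (S4). Both $w$ and $\psi$ are nondecreasing functions of $u$ that vanish at $0$. Hence
$$\nabla w\,\nabla\psi\ge0,\qquad bw\ge0,\qquad b\psi\ge0 .$$
Taking $v=\psi$ in (S7) shows that $\langle G,U\rangle\ge0$, so
$$\|U\|^2\le\langle\nabla u,U\rangle\le\langle H,U\rangle .$$
Now $U(x,y)=0$ unless $|u(x)|>a$ or $|u(y)|>a$. By Cauchy–Schwarz and symmetry,
$$\|U\|^2\le\|H\mathbf 1\{U\ne0\}\|^2\le2\,\pi\big(W\mathbf 1\{|u|>a\}\big)\le\frac{2\ell^2e_r}{a^2}=2\delta^2e_r .$$

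*Step 3: the local energy.* Put $\bar w(x,y)=w(x)+w(y)$ and
$$V=(H-U)\,\bar w/a .$$
This function is antisymmetric. Because $|w|\le|u|$ and $[H^2]\le W$,
$$\|H\bar w\|\le2\,\pi([H^2]w^2)^{1/2}\le2\ell\sqrt{e_r}.$$
Also $\|U\bar w\|\le2a\|U\|$. Thus $\|V\|\le(2+2\sqrt2)\,\delta\sqrt{e_r}$, which completes (S6).

Pointwise,
$$(\nabla w)^2\le\nabla u\,\nabla w=H\nabla w-G\nabla w\le\tfrac12H^2+\tfrac12(\nabla w)^2-G\nabla w,$$
so $(\nabla w)^2\le H^2-2G\nabla w$. Using $\nabla w=\bar w-2w(x)$ and $\bar w\,\nabla w=\nabla(w^2)$, we obtain
$$G\nabla w=aV-\nabla(w^2)-2w(x)G .$$
Since $[G]=-b$,
$$[G\nabla w]=a[V]-(P-I)(w^2)+2wb\ \ge\ a[V]-(P-I)(w^2).$$
Substituting into $[(\nabla w)^2]\le W-2[G\nabla w]$ gives (S5). ∎

### S2.3 Halving the energy

For a start $z$, a bounded stopping time $T$ and a flow $K$, write
$$K^*=\max_{k\le T}|S_k[K]|,\qquad Q(K)=\mathbb E_z(K^*)^2 .$$
If $T\le n$, Cauchy–Schwarz gives
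$$Q(K)\le n^2A_n[K^2](z).\tag{S8}$$
In particular, for almost every $z$, $Q(K)$ is finite for all bounded $T$.

**Lemma S2.** *There is a universal $C_0$ with the following property. For every flow $H$ there are a function $\rho_0\ge0$ and countably many flows $H_i$ with*
$$\pi\rho_0\le C_0\|H\|^2,\qquad\sum_i\|H_i\|^2\le\tfrac12\|H\|^2,$$
*such that, for almost every $z$ and every bounded stopping time $T$,*
$$Q(H)\le\mathbb E_zS_T\rho_0+\sum_iQ(H_i).$$

*Proof.* By homogeneity assume $\|H\|=1$. Put $h=[H]$, so that $h^2\le W$. Fix a height $r$ and take the objects of Lemma S1. They do not depend on $z$ or $T$.

*Step 1: two stopping times.* Let
$$T_1=T\wedge\inf\{k:|S_kh|>r\},\qquad T_2=T\wedge\inf\{k\ge T_1:S_{k+1}W>\ell^2\}.$$
These are stopping times, since $S_{k+1}W$ is determined by $Z_0,\dots,Z_k$. Write $\sum'$ for a sum over $T_1\le t<T_2$. This range is empty unless $H^*>r$, and always
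$$\sum\nolimits'W(Z_t)\le\ell^2.\tag{S9}$$

Consider the event $E=\{H^*>2r,\ S_TW\le\ell^2\}$. On $E$ we have $T_2=T$, and $|h(Z_t)|\le\ell$ for all $t<T$. Hence $|S_{T_1}h|\le r+\ell$, and some $k\in[T_1,T_2]$ satisfies $|S_kh-S_{T_1}h|>r-\ell$.

*Step 2: splitting the increment.* Define the martingale
$$N_k=\sum_{t<k}\big(w(Z_{t+1})-Pw(Z_t)\big).$$
By (S4),
$$S_kh=w(Z_k)-w(Z_0)-N_k+S_k[U]-S_kb .$$
Put
$$Y_1=\max_{T_1\le k\le T_2}|N_k-N_{T_1}|,\qquad Y_2=2U^*,\qquad Y_3=\sum\nolimits'|b(Z_t)| .$$
On $E$ we have $Y_1+Y_2+Y_3>r-\ell-2a\ge3r/4$, so one of the three terms exceeds $r/4$. Therefore
$$r^2\,\mathbb P_z(E)\le16\,\mathbb E_z\big(Y_1^2+Y_2^2+Y_3^2\big).\tag{S10}$$

*Step 3: bounding the three terms.* By definition $\mathbb E_zY_2^2=4Q(U)$. By Cauchy–Schwarz and (S9),
$$Y_3^2\le S_T(\ell^2b^2/W).$$

Let $p=\mathbb P_z(H^*>r)$. The conditional variance of $N_{t+1}-N_t$ is at most $[(\nabla w)^2](Z_t)$, so Doob's inequality gives
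$$\mathbb E_zY_1^2\le4\,\mathbb E_z\sum\nolimits'[(\nabla w)^2](Z_t).$$
We bound the contributions of the three terms in (S5). By (S9), the first contributes at most $\ell^2p\le a^2p$. For the second,
$$-2a\sum\nolimits'[V](Z_t)\le4aV^*\mathbf 1\{H^*>r\}\le2a^2\mathbf 1\{H^*>r\}+2(V^*)^2 .$$
For the third, optional stopping gives
$$2\,\mathbb E_z\sum\nolimits'(P-I)(w^2)(Z_t)=2\,\mathbb E_z\big(w(Z_{T_2})^2-w(Z_{T_1})^2\big)\le2a^2p .$$
Altogether, $\mathbb E_zY_1^2\le20a^2p+8Q(V)$.

Substitute these bounds into (S10), and display the dependence on $r$:
$$\begin{aligned}r^2\mathbb P_z(H^*>2r)\le{}&320\,\delta^2r^2\,\mathbb P_z(H^*>r)+r^2\,\mathbb P_z(S_TW>\delta^4r^2)\\&+128\,Q(V_r)+64\,Q(U_r)+16\,\mathbb E_zS_T(\ell_r^2b_r^2/W).\end{aligned}\tag{S11}$$

*Step 4: summing over heights.* For every $y\ge0$,
$$\tfrac13y^2\le\sum_rr^2\mathbf 1\{y>r\}\le\tfrac43y^2 .$$
Hence $\Theta=\sum_rr^2\,\mathbb P_z(H^*>r)$ is finite, and $Q(H)\le3\Theta$.

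Sum (S11) over $r$. The left side sums to $\Theta/4$. The first term on the right sums to at most $\Theta/8$, and the second to at most $\frac43\delta^{-4}\mathbb E_zS_TW$. Subtracting $\Theta/8$ and multiplying by $24$ gives
$$Q(H)\le\mathbb E_zS_T\rho_0+\sum_r\big(3072\,Q(V_r)+1536\,Q(U_r)\big),$$
where
$$\rho_0=32\,\delta^{-4}W+384\sum_r\ell_r^2b_r^2/W .$$
By (S6), $\pi\rho_0\le C_0:=64\delta^{-4}+384$. Take the $H_i$ to be the flows $\sqrt{3072}\,V_r$ and $\sqrt{1536}\,U_r$. By (S6) again,
$$\sum_i\|H_i\|^2\le(3072\cdot25+1536\cdot2)\,\delta^2=\frac{79872}{160000}<\frac12 .\qquad∎$$

### S2.4 Iteration

Apply Lemma S2 to $H$, then to each resulting flow, and so on. Generation $m$ is a countable family $\mathcal K_m$ of flows whose squared norms sum to at most $2^{-m}\|H\|^2$. Let $\rho$ be the sum of all the functions $\rho_0$ produced in all generations. Then $\pi\rho\le2C_0\|H\|^2$.

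For almost every $z$, all $m$ and $n$, and every stopping time $T\le n$, Lemma S2 and (S8) give
$$Q(H)\le\mathbb E_zS_T\rho+n^2A_n\Big(\sum_{K\in\mathcal K_m}[K^2]\Big)(z).$$
The last term does not depend on $T$. Its $\pi$-integral is at most $n^22^{-m}\|H\|^2$, which is summable in $m$. It therefore tends to zero as $m\to\infty$, for almost every $z$ and every $n$.

This proves (1) for bounded $T$, with $C=2C_0$. Monotone convergence along $T\wedge n$ gives the general case. ∎

## S3 Proof of Theorem 3

*Step 1: the martingale.* Apply (S3) to each coordinate of $f$, and collect the resulting flows into a vector $H$. Put
$$\xi_t=\zeta_t-H(Z_{t-1},Z_t),\qquad M_k=\sum_{t=1}^k\xi_t .$$
Since $f=[H]$, the $\xi_t$ are square-integrable martingale differences, both under $\mathbb P_\pi$ and under $\mathbb P_z$ for almost every $z$.

The conditional expectations of $\xi_t\xi_t^\top$ and of $|\xi_t|^2\mathbf 1\{|\xi_t|>j\}$, $j\in\mathbb N$, are integrable functions of $Z_{t-1}$. By part (a) of the Imported Lemma, their time averages converge $\mathbb P_z$-almost surely to $\Sigma$ and to $\mathbb E_\pi|\xi_1|^2\mathbf 1\{|\xi_1|>j\}$. Letting $j\to\infty$ verifies both conditions of part (b). Thus $M$ satisfies the invariance principle from almost every start.

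*Step 2: the remainder.* Work with one coordinate. Let $v$ be bounded and put $K=H-\nabla v$. Then
$$X_k-M_k=v(Z_k)-v(Z_0)+S_k[K]+\sum_{t<k}\big(K(Z_t,Z_{t+1})-[K](Z_t)\big).$$
The last sum is a martingale whose increments have conditional variance at most $[K^2](Z_t)$. Let $\rho_K$ be the function that Section S2 associates with $K$. By (1) and Doob's inequality,
$$\frac1n\mathbb E_z\max_{k\le n}(X_k-M_k)^2\le3\Big(\frac{4\|v\|_\infty^2}{n}+A_n\rho_K(z)+4A_n[K^2](z)\Big).$$
For almost every $z$, the right side converges to a limit that is at most $3(C+4)\|K\|^2$. Since $H\in\mathcal G$, we can make $\|K\|\to0$ along a sequence of bounded functions $v$. This proves (2). Together with Step 1, it proves the invariance principle for $X$.

*Step 3: the two additional statements.* If $\zeta_t=f(Z_{t-1})$, then (S3) gives
$$\Sigma=\|H\|^2-\pi f^2=\sigma^2(f).$$
Also $\mathbb E_zM_n^2/n=A_nq(z)$ with $q(x)=\mathbb E_x\xi_1^2$, and this converges to $\Sigma$. By (2), $\mathbb E_z(S_nf)^2/n$ has the same limit.

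If the marks change sign under time reversal, then each coordinate of $H_0(x,y)=\mathbb E_\pi[\zeta_1\mid Z_0=x,Z_1=y]$ is a flow, and $f=[H_0]$. By (S1), each coordinate of $f$ is centered and makes the supremum in (S2) finite. ∎

**Continuous time.** Consider an ergodic reversible Markov process with progressively measurable paths and strongly continuous semigroup $e^{-t\Lambda}$ on $L^2(\pi)$. Let $f\in L^2(\pi)$ be centered, with $\Lambda^{-1/2}f\in L^2(\pi)$. The chain observed at integer times is reversible and ergodic. Use the marks $\zeta_t=\int_{t-1}^tf(Z_s)\,ds$.

Their drift is $\varphi(\Lambda)f$, where $\varphi(x)=(1-e^{-x})/x$. It has finite asymptotic variance because $\varphi(x)^2/(1-e^{-x})\le1/x$. By Borel–Cantelli, $\max_{k\le n}\int_k^{k+1}|f(Z_s)|\,ds=o(\sqrt n)$ almost surely. Theorem 3 therefore gives the quenched invariance principle for $\int_0^tf(Z_s)\,ds$.

## S4 Proof of Corollary 4

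Put $f=g-\pi g$ and $\sigma^2=\sigma^2(f)>0$. Every sequence of pairs $(B,L)$ has a subsequence along which $B$ is constant or tends to infinity, so it suffices to treat these two cases.

If $B$ is constant, Theorem 3 shows that the variables $\sqrt L(\bar g_j-\pi g)$ converge jointly to independent $N(0,\sigma^2)$ variables. The studentized mean then converges to Student's law with $B-1$ degrees of freedom.

Now let $B\to\infty$. Write $\Delta_j$ for the increment of a process over batch $j$, and define the random seminorm
$$\mathcal N(h)=\Big(\frac1n\sum_{j=1}^B(\Delta_jSh)^2\Big)^{1/2}.$$
Then
$$\widehat\sigma^2=\frac{B}{B-1}\,\mathcal N(f)^2-\frac{(S_nf)^2}{(B-1)\,n}.$$
The last term tends to zero in probability by Theorem 3. It remains to show that $\mathcal N(f)\to\sigma$.

Take $H$ from (S3). For bounded $v$, put $K=H-\nabla v$, so that $f=(P-I)v+[K]$. Apply (1) at the start of each batch and use the Markov property:
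$$\mathbb E_z\,\mathcal N([K])^2\le A_n\rho_K(z)\longrightarrow\pi\rho_K\le C\|K\|^2.\tag{S12}$$

Next, $S_k(P-I)v=v(Z_k)-v(Z_0)-N_k$, where $N$ is a martingale with bounded increments. Their conditional variances are $q(Z_t)$, with $q=P(v^2)-(Pv)^2$. The boundary terms change $\mathcal N$ by at most $2\|v\|_\infty/\sqrt L$.

The variables $(\Delta_jN)^2-\Delta_jSq$ are martingale differences in $j$. They have variance $O(L^2)$ by Azuma's inequality, so their sum divided by $n$ has variance $O(1/B)$. Since $S_nq/n\to\pi q$, we conclude that
$$\mathcal N((P-I)v)\to\sqrt{\pi q}\quad\text{in }\mathbb P_z\text{-probability}.$$

Finally, $\sqrt{\pi q}=\|\nabla v-[\nabla v]\|$ and $\sigma=\|H-[H]\|$, where the bracketed terms are viewed as functions of the first variable. Subtracting a conditional expectation is a contraction in $L^2(\mu)$, so $|\sqrt{\pi q}-\sigma|\le\|K\|$.

Let $\|K\|\to0$ along a fixed sequence and use (S12). This gives $\mathcal N(f)\to\sigma$ in $\mathbb P_z$-probability, with an exceptional set of starts that does not depend on the sequence $(B,L)$. The coverage statement follows from Theorem 3, Slutsky's lemma, and the convergence of Student quantiles to normal quantiles. ∎

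## S5 Proof of Corollary 5

Let $s_x$ denote translation of the environment by $x$. Put
$$Z_t=s_{X_t}\omega,\qquad\zeta_t=X_t-X_{t-1},\qquad\pi(d\omega)=\frac{\omega(0)}{\mathbf E\,\omega(0)}\,\mathbf P(d\omega).$$
The moment assumption gives $\mathbf E\,\omega(0)<\infty$ and $\mathbb E_\pi|\zeta_1|^2<\infty$. The measures $\pi$ and $\mathbf P$ are equivalent.

By stationarity and symmetry of the conductances, every bounded measurable $\phi$ satisfies
$$\mathbf E\sum_x\omega_{0x}\,\phi(\omega,x,s_x\omega)=\mathbf E\sum_x\omega_{0x}\,\phi(s_x\omega,-x,\omega).$$
Hence $Z$ is reversible, and the marks change sign under time reversal.

If $Pv=v$, then $\nabla v=0$ by (S1). Since nearest-neighbour conductances are positive, $v$ is translation invariant and therefore constant. Thus $Z$ is ergodic, and Theorem 3 gives the invariance principle for almost every $\omega$.

For nondegeneracy, fix $c\in\mathbb R^d\setminus\{0\}$ and a coordinate vector $e$ with $c\cdot e\ne0$. For bounded $v$, stationarity and Cauchy–Schwarz give
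$$(c\cdot e)^2=\Big(\mathbf E\big[c\cdot e-v(s_e\omega)+v(\omega)\big]\Big)^2\le\mathbf E\,\omega_{0e}^{-1}\cdot\mathbf E\,\omega(0)\cdot\mathbb E_\pi\big(c\cdot\zeta_1-\nabla v(Z_0,Z_1)\big)^2 .$$
Let $\nabla v\to c\cdot H$ in $L^2(\mu)$, with $H$ as in Section S3. The last factor converges to $c^\top\Sigma c$, which is therefore positive.

The constant-speed and variable-speed walks follow the path $X$, with exponential holding times of mean $1$ and $1/\omega(X_t)$ respectively. By the ergodic theorem, the time of the $k$th jump divided by $k$ converges almost surely to $1$ and to $1/\mathbf E\,\omega(0)$ respectively. Both time changes are asymptotically linear, so the invariance principle carries over with covariances $\Sigma$ and $\mathbf E\,\omega(0)\,\Sigma$. ∎
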